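# Huber's minimax problem for high-dimensional regression with serially dependent errors and Gaussian predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exact minimax constant for robust regression when the serial dependence of the errors is unspecified. The errors are independent of the predictors, and their empirical distribution lies asymptotically in a Huber contamination neighbourhood. No moments, mixing or stationarity are required of them. The predictors are stationary Gaussian, with separable covariance, a known spectral density bounded away from zero, and memory parameter $\delta\in[0,1/2)$. When $p\to\infty$ and $p=o(n^{1-2\delta})$, the minimax squared error is, in probability, $(1+o(1))\,p/(n\mathcal I)$. The constant $\mathcal I$ is a limit of Legendre transforms of ground state energies of many-particle Schrödinger operators. Generalized posteriors built from the ground states come arbitrarily close to this bound. For cross-sectionally uncorrelated predictors, $p/s\to\infty$ and $s\log(p/s)=o(n^{1-2\delta})$, the same constant gives the exact $s$-sparse minimax error and the sharp threshold for variable selection. Independent errors minimize the information only if the predictors are serially uncorrelated. Pseudo-Huber regression with a fixed tuning parameter is not minimax when the predictor spectrum is nonconstant and peaks at zero, and it loses an unbounded factor under long memory.

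## 1 Introduction

Outliers in time series often arrive together, as they do during a recession or a sensor fault. A robust method for such data has to cope with unknown dependence as well as unknown tails. Consider the model
$$y_t=x_t^T\beta_0+\epsilon_t,\qquad 1\le t\le n, \tag{1}$$
or $Y=X\beta_0+\epsilon$, where $\beta_0\in\mathbb R^p$. Both predictors and errors may be serially dependent, and the two processes are independent of each other.

Chakraborty, Khare and Michailidis (2024) study (1) through a generalized posterior based on the scaled pseudo-Huber (SPH) loss
$$\ell_\alpha(x)=\sqrt{1+\alpha^2}\,\big(\sqrt{\alpha^2+x^2}-\alpha\big).$$
For short-memory Gaussian predictors and weakly dependent errors, they establish selection consistency and the rate $\alpha_n\sqrt{p/n}$, where $\alpha_n\to\infty$. Their setting raises two questions. How accurately can $\beta_0$ be estimated when the dependence of the errors is left unspecified? Does a robust loss, summed over observations, achieve that accuracy?

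We briefly review what is known. For independent errors, Huber (1964) identified the minimax variance as the reciprocal of the least Fisher information in a contamination neighbourhood. See Collins and Wiens (1985) for general central laws and Donoho and Montanari (2015) for $p$ proportional to $n$. Portnoy (1977, 1979) obtained first-order corrections for location estimation under weak moving-average dependence. Samarov (1987) solved a minimax problem within generalized least squares, over neighbourhoods of an error spectrum. Related problems arise in robust matched filtering (Kassam and Poor, 1985). Hu and Wiens (2026) find independence least favourable when the covariance matrix of the scores is bounded in an induced norm.

Other work concerns rates. Robinson and Hidalgo (1997) obtain root-$n$ linear estimators under long memory. Fan, Guo and Jiang (2019) treat Huber regression with Markov dependence. For independent Gaussian design rows, d'Orsi, Novikov and Steurer (2021) allow arbitrary errors of which a fraction are bounded. Lahiry and Tieplova (2026) compute the exact ridge risk with autoregressive predictors and independent Gaussian errors. To our knowledge, the minimax constant under both contamination and unrestricted error dependence has not been found for serially correlated predictors.

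The first contribution of this paper is that constant, for Gaussian predictors with separable covariance and under the dimension conditions of Section 3. We minimize a weighted Fisher information over all joint error laws whose average marginal lies in the neighbourhood. Its limiting value per observation, $\mathcal I$, determines the minimax error in the dense setting (Theorem 1). With identity cross-sectional covariance, it also determines the sparse minimax error and the selection threshold (Theorem 2). The lower bounds apply to all estimators and already hold for geometrically mixing errors.

The second contribution is a working likelihood that approaches these bounds. Its score comes from the ground state of a Schrödinger operator. The eigenvalue equation bounds the sandwich variance *for each error vector*, through its empirical distribution alone. For this reason no assumption on the dependence of the errors is needed.

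The third contribution is a comparison with the classical theory. Serial correlation in the predictors always makes $\mathcal I$ smaller than Huber's constant, but $\mathcal I$ stays positive under long memory (Theorem 3). In contrast, the worst-case error of SPH regression with fixed $\alpha$ grows with the spectral density at zero (Theorem 4). All proofs are in the Supplement.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|u|_\Sigma^2=u^T\Sigma u$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The Euclidean norm of the $k$ entries of $z$ largest in modulus is $|z|_{(k)}$. Let $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g$, and let $T_m(g)$ be the $m\times m$ Toeplitz matrix with entries $\langle g e^{i(t-t')\theta}\rangle$. The Fisher information of a density $g$ on $\mathbb R$ is $I(g)=\int g'^2/g$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C$ do not depend on $n$.

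## 2 Ground state based robust generalized Bayesian regression

Fix $\gamma\in(0,1)$ and an absolutely continuous density $g_0$ with $I(g_0)<\infty$, such as the normal or the Cauchy. The contamination neighbourhood and Huber's least information are
$$\mathcal F=\{F:\ F(dx)\ge(1-\gamma)g_0(x)\,dx\},\qquad I_*=\inf_{g\in\mathcal F}I(g),$$
where $F$ ranges over probability laws. Let $\mathcal W$ be the set of nonnegative, smooth, compactly supported functions on $\mathbb R$.

- **Assumption A1.** The predictors are centred and jointly Gaussian, with $\operatorname{Cov}(x_t,x_{t'})=r(t-t')\Sigma$ and $\Sigma$ positive definite. Here $r(h)=\langle fe^{ih\theta}\rangle$, $\langle f\rangle=1$, and
$$f(\theta)=|2\sin(\theta/2)|^{-2\delta}\,\tilde f(\theta),\qquad 0\le\delta<1/2,$$
with $\tilde f$ even, continuous and positive on $[-\pi,\pi]$. The function $f$ does not depend on $n$.

- **Assumption A2.** The error vector, whose law may change with $n$, is independent of $X$. For every $w\in\mathcal W$,
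$$\frac1n\sum_{t=1}^n w(\epsilon_t)\ \ge\ (1-\gamma)\int wg_0-o_P(1).$$

Assumption A1 covers stationary invertible ARMA correlations and their fractionally integrated versions. We write $K_m=T_m(f)$ and $K=K_n$. The Fejér means of $f$ are $f_m(\theta)=\sum_{|h|<m}(1-|h|/m)r(h)e^{ih\theta}$.

*Remark.* Assumption A2 holds for every stationary ergodic process with marginal in $\mathcal F$. It also allows deterministic sequences and a single burst of $\gamma n$ outliers. A constraint on marginal laws alone would not suffice, since the entire sample could then be contaminated with probability $\gamma$.

### 2.1 The least favourable information

Let $q$ be a density on $\mathbb R^m$ with $\sqrt q\in H^1$. Write $S=-\nabla\log q$ for its score and $\bar q$ for the average of its $m$ marginals. Define
$$J_m(q)=E_q[S^TK_mS],\qquad \mathcal I_m=\frac1m\inf_{\bar q\in\mathcal F}J_m(q),\qquad \mathcal I=\lim_m\mathcal I_m=\inf_m\mathcal I_m. \tag{2}$$
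Scores have mean zero, so $J_{m+m'}(q\otimes q')=J_m(q)+J_{m'}(q')$. Hence $m\mathcal I_m$ is subadditive, which justifies the last two equalities. Note that $\mathcal I_1=I_*$. Section S.1 shows that $\mathcal I>0$.

For $w\in\mathcal W$, let $\lambda_m(w)$ be the bottom of the spectrum on $L^2(\mathbb R^m)$ of
$$H_{m,w}=-4\sum_{t,t'=1}^m r(t-t')\,\partial_t\partial_{t'}-\sum_{t=1}^m w(e_t). \tag{3}$$
Each error plays the role of a particle. The autocorrelation of the predictors couples the momenta of these particles.

**Proposition 1.** *For every $m$,*
$$\mathcal I_m=\sup_{w\in\mathcal W}\Big\{\frac{\lambda_m(w)}m+(1-\gamma)\int wg_0\Big\}.$$

For $m=1$, the link between least Fisher information and a second-order equation for $\sqrt q$ is classical (Huber and Ronchetti, 2009, Chapter 4). For general $m$, the duality is modelled on the constrained-search functional of density functional theory (Levy, 1979; Lieb, 1983).

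### 2.2 Specification of the working likelihood

Fix a target $V>1/\mathcal I$, and define $\eta\in(0,\mathcal I/3)$ by $V=(1+\eta)/(\mathcal I-3\eta)$. The following choices do not depend on $n$ or $p$.

1. Choose window lengths $m_1,\dots,m_N$ with $N^{-1}\sum_i f_{m_i}\le(1+\eta)f$. They exist by Lemma S.2, and one window suffices if $\delta=0$.
2. Using Proposition 1, choose $w_i\in\mathcal W$ with $\lambda_{m_i}(w_i)/m_i+(1-\gamma)\int w_ig_0\ge\mathcal I-\eta$.
3. Let $\Psi_i>0$ solve $H_{m_i,w_i}\Psi_i=\lambda_{m_i}(w_i)\Psi_i$, and put $\varphi_i=-2K_{m_i}\nabla\log\Psi_i$. The ground state $\Psi_i$ exists by Lemma S.1 and need not be square integrable.

For $e\in\mathbb R^n$, let $E_{ij}e=(e_{j+1},\dots,e_{j+m_i})$. Averaging over all windows gives
$$\phi(e)=\sum_{i=1}^N\frac1{Nm_i}\sum_{j=0}^{n-m_i}E_{ij}^T\varphi_i(E_{ij}e),\qquad U(\beta)=X^TK^{-1}\phi(Y-X\beta). \tag{4}$$
Put $A(e)=\operatorname{div}\phi(e)$ and $B(e)=\phi(e)^TK^{-1}\phi(e)$. Given the errors, the estimating function $U$ has sandwich variance $B(\epsilon)A(\epsilon)^{-2}\Sigma^{-1}$.

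**Proposition 2.** *Under Assumptions A1 and A2, w.h.p.*
$$cn\le A(\epsilon)\le Cn\qquad\text{and}\qquad\frac{B(\epsilon)+\eta n}{A(\epsilon)^2}\le\frac Vn. \tag{5}$$

We localize $U$ with a pilot estimator. Let $\mathcal L$ be the class of three times continuously differentiable losses $\ell$ for which $\psi=\ell'$ satisfies $\psi(0)=0$ and $\psi'>0$, with $\psi,\psi',\psi''$ bounded. It contains the SPH loss for every fixed $\alpha>0$.

Fix $\ell\in\mathcal L$. Let $\hat\beta_\ell$ minimize $\sum_t\ell(y_t-x_t^T\beta)$ over vectors with at most $s$ nonzero entries, taking $s=p$ in the dense setting. Put
$$d=s\log(ep/s),\qquad \varrho=(d\,n^{2\delta-1})^{1/4},\qquad \hat\Sigma=X^TK^{-1}X/n,\qquad \hat B=B(Y-X\hat\beta_\ell)+\eta n.$$
In the dense setting we use the generalized posterior
$$\Pi(d\beta\mid X,Y)\ \propto\ \exp\Big\{-\frac{U(\beta)^T\hat\Sigma^{-1}U(\beta)}{2\hat B}\Big\}\,\mathbf 1\{|\beta-\hat\beta_\ell|_{\hat\Sigma}\le\varrho\}\,d\beta. \tag{6}$$
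Forming a posterior from an estimating function in this way follows Chernozhukov and Hong (2003). Knowledge of $\Sigma$ is not needed.

## 3 Theoretical guarantees for ground state regression

The upper bounds below hold along every sequence of parameters and error laws that satisfies the assumptions.

### 3.1 The exact minimax constant in the dense setting

- **Assumption A3.** $p\to\infty$ and $p=o(n^{1-2\delta})$.

**Theorem 1** (*Exact minimax error*). *Suppose Assumptions A1 and A3 hold.*

*(a) Let $V>1/\mathcal I$, and let $\hat\beta$ be a mode of (6). For all errors satisfying Assumption A2,*
$$P\big(|\hat\beta-\beta_0|_\Sigma^2\le Vp/n\big)\to1.$$
*The $\hat\Sigma$-ball centred at $\hat\beta$ with any fixed posterior probability in $(0,1)$ contains $\beta_0$ w.h.p. Its squared radius is at most $(V+o_P(1))p/n$.*

*(b) Let $V<1/\mathcal I$. There is a stationary, geometrically strongly mixing error process, independent of $X$ and with marginal in $\mathcal F$, for which*
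$$\sup_{\tilde\beta}\ \inf_{\beta_0}\ P\big(|\tilde\beta-\beta_0|_\Sigma^2\le Vp/n\big)\to0.$$
*The supremum is over all estimators, including those that know the error law.*

*Remark.* Compared with Chakraborty et al. (2024), part (a) replaces the diverging factor $\alpha_n$ by the optimal constant. It needs no moment or weak dependence condition on the errors, allows $p=o(n)$ when $\delta=0$, and admits long memory. Their results, on the other hand, do not require separable covariance or a specified neighbourhood.

Under short memory the spectrum need not be known.

**Proposition 3.** *Fix $c_0>1$. There is an estimator, depending on $(c_0,\gamma,g_0)$ but not on $f$ or $\Sigma$, that satisfies $|\hat\beta-\beta_0|_\Sigma^2\le c_0p/(n\mathcal I)$ w.h.p. whenever Assumptions A1–A3 hold with $\delta=0$.*

### 3.2 Estimation and selection in the sparse setting

Let $L_n=\log(p/s)$, and let $\mathcal S_0$ be the support of $\beta_0$.

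- **Assumption B1.** $\Sigma=I_p$ and $|\mathcal S_0|\le s$, with $s\ge1$ known. Moreover, $p/s\to\infty$ and $sL_n=o(n^{1-2\delta})$.

Given $V>1/\mathcal I$, fix $1/\mathcal I<V_0<V_1<V$ and construct $\phi$ with target $V_0$. Put $\tau^2=V_0/n$ and $t_i=(2V_iL_n/n)^{1/2}$ for $i=0,1$. Let $\check\beta$ minimize $|U(\beta)|_{(2s)}$ over $s$-sparse $\beta$ with $|\beta-\hat\beta_\ell|\le\varrho$, and set
$$z=\check\beta+U(\check\beta)/A(Y-X\check\beta).$$
The working likelihood is $z\sim N(\beta,\tau^2I_p)$.

For estimation we use $\hat\beta_j=\operatorname{sign}(z_j)(|z_j|-t_1)_+$, the posterior mode under a Laplace prior. For selection we use independent spike-and-slab priors $(1-\pi)\delta_0+\pi N(0,1)$. The weight $\pi$ is chosen so that the posterior inclusion odds equal one at $|z_j|=t_1$. Write $\Pi_{SS}$ for the resulting posterior of the support $\mathcal S$.

Let $\Theta(V)$ be the set of vectors with exactly $s$ nonzero entries, each with square at least $2VL_n/n$.

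**Theorem 2** (*Sparse minimax error and selection threshold*). *Suppose Assumptions A1 and B1 hold.*

*(a) Let $V>1/\mathcal I$ and let the errors satisfy Assumption A2. Then $|\hat\beta-\beta_0|^2\le2VsL_n/n$ w.h.p. If $\beta_0\in\Theta(V)$, then the posterior mean of $|\mathcal S\triangle\mathcal S_0|$ is $o_P(s)$. If in addition $s$ is bounded, then $\Pi_{SS}(\mathcal S=\mathcal S_0)\to1$ in probability.*

*(b) Let $V<1/\mathcal I$. For the error process of Theorem 1(b),*
$$\sup_{\tilde\beta}\inf_{\beta_0\in\Theta(V)}P\Big(|\tilde\beta-\beta_0|^2\le\frac{2VsL_n}n\Big)\to0,\qquad \sup_{\tilde{\mathcal S}}\inf_{\beta_0\in\Theta(V)}P\Big(|\tilde{\mathcal S}\triangle\mathcal S_0|\le\frac s2\Big)\to0.$$

*Remark.* The factor $2\log(p/s)$ is familiar from models with independent Gaussian noise (Su and Candès, 2016; Butucea et al., 2018). Theorem 2 identifies $1/\mathcal I$ as the quantity that replaces the noise variance.

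## 4 Comparison with Huber's constant and with SPH regression

Put $\varsigma=\langle\sqrt f\rangle\in(0,1]$.

**Theorem 3** (*Size of the least favourable information*). *Let $f$ be as in Assumption A1.*

*(a) For every $m$, $\ \mathcal I_m/\sup(f_m/f)\le\mathcal I\le\mathcal I_m$.*

*(b) $\varsigma^2I_*\le\mathcal I\le I_*$. The second inequality is strict unless $f\equiv1$.*

*(c) If $g_0$ is standard normal, then $\mathcal I\le(1-\gamma)\varsigma^2$. In this case the first inequality in (b) is also strict unless $f\equiv1$.*

Independent errors carry information at least $I_*$ per observation. By (b), they are least favourable only for serially uncorrelated predictors.

For a standard normal core and $\gamma=0.05$, Huber's value is $1/I_*\approx1.256$, so $1.05/\varsigma^2\le1/\mathcal I\le1.26/\varsigma^2$. Thus $n\varsigma^2$ is an approximate effective sample size. By (c), it does not give the exact constant, because dependence and contamination interact.

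The estimator $\hat\beta_\ell$ with $s=p$ is the flat-prior posterior mode for the loss $\ell$. We set $f(0)=\infty$ when $\delta>0$.

**Theorem 4** (*Losses summed over observations*). *Suppose Assumptions A1 and A3 hold, and let $V<f(0)/I_*$. There is a stationary, geometrically strongly mixing error process, independent of $X$ and with marginal in $\mathcal F$, such that for every fixed $\ell\in\mathcal L$,*
$$P\big(|\hat\beta_\ell-\beta_0|_\Sigma^2\le Vp/n\big)\to0.$$

The worst-case constant of any such loss therefore exceeds the minimax constant by a factor of at least $f(0)\varsigma^2$. If $f$ is nonconstant and maximal at zero, this factor is greater than one, since $\sqrt{f(0)}\,\varsigma>\langle f\rangle=1$. For $r(h)=\rho^{|h|}$ it is about $3.2$ at $\rho=0.6$ and $7.6$ at $\rho=0.9$. Under long memory it is infinite.

## 5 Concluding Remarks

For separable Gaussian designs, Huber's minimax problem has an exact solution under unrestricted error dependence. The constant $\mathcal I$ governs dense estimation, sparse estimation and selection. The optimal score is built from the dependence of the predictors, which are observed, and needs no model for the dependence of the errors.

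These results concern statistical limits. The ground states solve partial differential equations whose dimension grows with the desired accuracy, and the sparse procedure uses combinatorial minimization. Efficient computation, nonseparable designs and the regime $p\asymp n$ are not treated here.

---

# Supplement

## S.1 Technical Developments for Section 2

Fisher information is convex in the density and does not increase under convolution or marginalization. Since $K_m\succeq(\min f)I$, it follows that
$$I(\bar q)\le J_m(q)/(m\min f). \tag{S.1}$$
By the Cauchy–Schwarz inequality, a density $g$ on $\mathbb R$ satisfies
$$\sup g\le I(g)^{1/2},\qquad |g(x)-g(y)|\le I(g)^{3/4}|x-y|^{1/2}. \tag{S.2}$$
In particular, $g_0$ vanishes at infinity, $I_*\ge(1-\gamma)^2\sup g_0^2$, and $\mathcal I\ge(\min f)I_*>0$.

Let $\chi(x)=1/(\pi\cosh x)$ and $\chi_\sigma(x)=\chi(x/\sigma)/\sigma$. Call a density on $\mathbb R^m$ *regular* if it is a finite mixture of densities $P*\chi_\sigma^{\otimes m}$, with $P$ a probability law. Marginals of regular densities are regular. Since $|\chi^{(j)}|\le C_j\chi$, the score of a regular density is bounded, as is each of its derivatives.

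**Proof of Proposition 1.** We also show that the infimum in (2) may be restricted to regular densities.

Since $J_m(q)=4\int(\nabla\sqrt q)^TK_m\nabla\sqrt q$, the Rayleigh–Ritz principle gives $\lambda_m(w)=\inf_q\{J_m(q)-m\int w\bar q\}$. The supremum in the proposition is therefore
$$v=\sup_w\inf_q\Phi(q,w),\qquad \Phi(q,w)=\frac{J_m(q)}m+\int w\{(1-\gamma)g_0-\bar q\}.$$
Clearly $0\le v\le\mathcal I_m\le I(g_0)$.

*Step 1: nearly feasible densities.* Choose probability densities $b_1,b_2,\ldots\in\mathcal W$ so that every open interval contains the support of one of them. Let $\mathcal W_k$ be the convex hull of $0,kb_1,\dots,kb_k$.

A real function that is convex in one argument, and concave and continuous in a second argument ranging over a compact convex set, satisfies the minimax equality (Fan, 1953). So there is $q_k$ with $\Phi(q_k,w)\le v+1/k$ for all $w\in\mathcal W_k$. Taking $w=0$ and $w=kb_i$ gives
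$$\frac{J_m(q_k)}m\le v+\frac1k,\qquad \int b_i\{(1-\gamma)g_0-\bar q_k\}\le\frac{v+1}k\quad(i\le k).$$
The functions in braces are uniformly equicontinuous, by (S.1) and (S.2). For any $a>0$, cover the compact set $\{g_0\ge a\}$ by finitely many short intervals and use one $b_i$ in each. This shows that
$$\sup_x\{(1-\gamma)g_0-\bar q_k\}_+\to0.$$

*Step 2: restoring the constraint.* Fix $\theta\in(0,1)$ and let $h_a=\min(g_0,a)$. Then
$$h_a(x)\le\int_x^{x+1}(h_a+|h_a'|)\le\chi(1)^{-1}\big[(h_a+|h_a'|)*\chi\big](x).$$
As $a\to0$, both $\int h_a$ and $\int|h_a'|\le\{I(g_0)\int h_a\}^{1/2}$ tend to zero. For small $a$ there is thus a probability density $h=P*\chi$ with $\theta\gamma h\ge h_a$.

Take $k$ large and $\sigma$ small, so that both $\bar q_k*\chi_\sigma$ and $(1-\gamma)g_0*\chi_\sigma$ are everywhere at least $(1-\gamma)g_0-a$. The regular density
$$q=(1-\theta)\,q_k*\chi_\sigma^{\otimes m}+\theta(1-\gamma)(g_0*\chi_\sigma)^{\otimes m}+\theta\gamma\,h^{\otimes m}$$
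satisfies $\bar q\ge\{(1-\gamma)g_0-a\}_++h_a\ge(1-\gamma)g_0$. By convexity,
$$J_m(q)/m\le v+1/k+\theta\{I(g_0)+I(\chi)\}.$$
Let $k\to\infty$ and then $\theta\to0$. ∎

**Lemma S.1.** *For $w\in\mathcal W$ there is a smooth $\Psi>0$ with $H_{m,w}\Psi=\lambda_m(w)\Psi$. The field $\varphi=-2K_m\nabla\log\Psi$ and each of its derivatives are bounded. For all $e\in\mathbb R^m$,*
$$2\operatorname{div}\varphi(e)-\varphi(e)^TK_m^{-1}\varphi(e)=\lambda_m(w)+\sum_{t=1}^m w(e_t). \tag{S.3}$$

*Proof.* After a linear change of variables, $H_{m,w}$ is $-\Delta$ plus a smooth potential that is bounded together with each derivative. For such an operator, the Allegretto–Piepenbrink theorem (Simon, 1982, Section C.8) gives a positive solution of $H\Psi=\lambda\Psi$ for every $\lambda\le\inf\operatorname{spec}H$.

Harnack's inequality bounds $\Psi$ on the unit ball around $e$ by $C\Psi(e)$. Interior Schauder estimates then bound each derivative of $\Psi$ at $e$ by a constant times $\Psi(e)$ (Gilbarg and Trudinger, 2001, Chapters 6 and 8). The constants are independent of $e$, because the bounds on the potential are. This proves the boundedness claims.

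Finally, $K_m\nabla\Psi=-\varphi\Psi/2$ implies
$$-4\operatorname{div}(K_m\nabla\Psi)=\big(2\operatorname{div}\varphi-\varphi^TK_m^{-1}\varphi\big)\Psi,$$
which gives (S.3). ∎

**Lemma S.2.** *For every $\eta>0$ there are $m_1,\dots,m_N$ with $N^{-1}\sum_if_{m_i}\le(1+\eta)f$.*

*Proof.* If $\delta=0$, this is Fejér's theorem. Let $\delta>0$, so that $f(\theta)\asymp|\theta|^{-2\delta}$.

We first show that $f_m\le C_0f$ for all $m$. Write $f_m(\theta)$ as the integral of $f(\theta')$ against the Fejér kernel. On $|\theta'|\ge|\theta|/2$ we have $f(\theta')\le Cf(\theta)$. On $|\theta'|<|\theta|/2$ the kernel is at most $C/|\theta|$, and $f$ has integral at most $C|\theta|^{1-2\delta}$. The bound follows.

Each $f_m$ is bounded, and $f_m\to f$ uniformly away from zero. Put $a_0=\pi$. Given $a_{i-1}$, choose $m_i$ with $f_{m_i}\le(1+\eta/2)f$ on $|\theta|\ge a_{i-1}$. Then choose $a_i\in(0,a_{i-1})$ with $f_{m_i}\le f$ on $|\theta|\le a_i$.

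At each $\theta$, the bound $f_{m_i}\le(1+\eta/2)f$ fails for at most one $i$. It suffices to take $N\ge2C_0/\eta$. ∎

**Proof of Proposition 2.** Write $c_i=1/(Nm_i)$ and $\varphi_{ij}=\varphi_i(E_{ij}e)$, and put
$$B^\circ(e)=\sum_{i,j}c_i\,\varphi_{ij}^TK_{m_i}^{-1}\varphi_{ij}.$$
For $v\in\mathbb R^n$,
$$\frac1{m_i}\sum_j(E_{ij}v)^TK_{m_i}E_{ij}v\le v^TT_n(f_{m_i})v.$$
Indeed, equality holds if $v$ is extended by zeros and $j$ runs over $\mathbb Z$. By the Cauchy–Schwarz inequality and the choice of the $m_i$,
$$(v^T\phi)^2\le B^\circ\sum_{i,j}c_i(E_{ij}v)^TK_{m_i}E_{ij}v\le(1+\eta)\,B^\circ\,v^TKv.$$
Taking $v=K^{-1}\phi$ gives $B\le(1+\eta)B^\circ$.

Summing (S.3) over the windows gives, uniformly in $e\in\mathbb R^n$,
$$2A(e)-B^\circ(e)=\frac1N\sum_{i=1}^N\Big\{\frac{n\lambda_{m_i}(w_i)}{m_i}+\sum_{t=1}^nw_i(e_t)\Big\}+O(1). \tag{S.4}$$
At $e=\epsilon$, Assumption A2 makes the right side at least $n(\mathcal I-2\eta)$ w.h.p. On that event,
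$$2A\ge(B^\circ+\eta n)+n(\mathcal I-3\eta).$$
Hence $A\ge cn$, and the arithmetic–geometric mean inequality gives
$$A^2\ge(B^\circ+\eta n)\,n(\mathcal I-3\eta)\ge(B+\eta n)\,n/V.$$
The bound $A\le Cn$ follows from Lemma S.1. ∎

## S.2 Proofs of the Results in Section 3

The dense procedures are equivariant under linear changes of the predictors, so we take $\Sigma=I_p$ throughout. Then $X=K^{1/2}Z$, where $Z$ has independent standard normal entries.

Let $\kappa=\|K\|$. For a unit vector $v$, the squared modulus of its Fourier transform is at most $n$. Splitting $v^TKv$ at $|\theta|=1/n$ therefore gives $\kappa\le Cn^{2\delta}$. In both settings,
$$\|K^{-1}\|\le C,\qquad \|K\|_F^2\le\kappa n,\qquad d\to\infty,\qquad \kappa d/n\le C\varrho^4\to0.$$
Let $\mathcal U$ be the cone of vectors with at most $2s$ nonzero entries. In the dense setting, $\mathcal U=\mathbb R^p$ and $|\cdot|_{(2s)}=|\cdot|$.

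### S.2.1 A uniform expansion

Call $\phi:\mathbb R^n\to\mathbb R^n$ *local* if each $\phi_t$ depends only on coordinates within distance $C$ of $t$, and is bounded by $C$ together with its first two derivatives. The map (4) is local.

**Lemma S.3.** *Let $\phi$ be local with Jacobian $D$ at $\epsilon$, and let $M\in\{I,K^{-1}\}$. Put $G(u)=X^TM\phi(\epsilon-Xu)$. Uniformly over $u\in\mathcal U$ with $|u|\le2\varrho$,*
$$|Xu|\le(1+o_P(1))\sqrt n\,|u|,\qquad \big|G(u)-G(0)+\operatorname{tr}(KMD)\,u\big|_{(2s)}=o_P(n)\,|u|.$$

*Proof.* Condition on $\epsilon$. All bounds below are uniform in its value.

For a standard Gaussian vector $\zeta$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$|\zeta^TR\zeta-\operatorname{tr}R|\le C(\sqrt x\|R\|_F+x\|R\|)$$
with probability at least $1-2e^{-x}$. Apply it to $a^TZ^TRZb$, for $a,b$ in $1/4$-nets of the unit spheres of the coordinate subspaces that form $\mathcal U$. There are at most $e^{Cd}$ such pairs. So w.h.p., for all unit $a,b\in\mathcal U$,
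$$|a^T\{Z^TRZ-(\operatorname{tr}R)I\}b|\le C(\sqrt d\|R\|_F+d\|R\|).$$
For $R=K$ and $R=K^{1/2}MDK^{1/2}$, the right side is at most $C(\sqrt{d\kappa n}+d\kappa)=o(n)$. This proves the first claim and controls the linear term $X^TMDXu$.

It remains to show that the Taylor remainder of $\phi$ has norm $o_P(\sqrt n)|u|$. By locality,
$$|\phi(\epsilon-h)-\phi(\epsilon)+Dh|^2\le C\sum_t\min(h_t^4,h_t^2).$$
Let $h=Xu$ and $b=u/|u|$. Let $\Delta_L(b)$ be the distance from $Xb$ to the cube $[-L,L]^n$. Splitting according to whether $|x_t^Tb|\le2L$ gives
$$\sum_t\min(h_t^4,h_t^2)\le|u|^2\{64L^4\varrho^2n+4\Delta_L(b)^2\}.$$

Each $x_t^Tb$ is standard normal, so $E\Delta_L(b)\le\sqrt n\,e^{-L^2/4}$. Also $\Delta_L(b)$ is a $\sqrt\kappa$-Lipschitz function of $Z$. Apply Gaussian concentration on $1/L$-nets of the same spheres, and extend to all $b$ by the first claim. This gives, w.h.p.,
$$\sup_b\Delta_L(b)\le\sqrt n\,e^{-L^2/4}+C_L\sqrt{\kappa d}+2\sqrt n/L.$$
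Let $n\to\infty$ and then $L\to\infty$. ∎

Given $\epsilon$, the vector $G(0)$ is $N(0,\sigma_0^2I_p)$ with $\sigma_0^2=\phi(\epsilon)^TMKM\phi(\epsilon)$. A union bound gives $|G(0)|_{(2s)}=O_P(\sigma_0\sqrt d)$.

For the map (4), write $A=A(\epsilon)$, $B=B(\epsilon)$ and $\xi=U(\beta_0)/A$. On the event (5), which depends only on $\epsilon$,
$$\xi\mid\epsilon\sim N(0,BA^{-2}I_p),\qquad \big|U(\beta_0+u)/A-\xi+u\big|_{(2s)}=o_P(1)|u|, \tag{S.5}$$
uniformly over the range of Lemma S.3. Over the same range, locality gives
$$|A(\epsilon-Xu)-A|+|B(\epsilon-Xu)-B|\le C\sqrt n\,|Xu|=o_P(n). \tag{S.6}$$

**Lemma S.4.** *Under Assumption A2, $|\hat\beta_\ell-\beta_0|<\varrho/4$ w.h.p.*

*Proof.* Apply Lemma S.3 with $M=I$ and $\phi_t(e)=\psi(e_t)$. Here $\operatorname{tr}(KD)=\sum_t\psi'(\epsilon_t)\ge cn$ w.h.p., by Assumption A2 with some $w\le\psi'$ such that $\int wg_0>0$. Also $|G(0)|_{(2s)}=O_P(\sqrt{\kappa nd})=O_P(n\varrho^2)$.

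For $u\in\mathcal U$ with $|u|=\varrho/4$, the total loss at $\beta_0+u$ exceeds that at $\beta_0$ by
$$-\int_0^1u^TG(tu)\,dt\ge(c/2-o_P(1))\,n|u|^2-O_P(n\varrho^2)|u|.$$
This is positive for all such $u$ w.h.p. Since $\hat\beta_\ell-\beta_0\in\mathcal U$, convexity along rays proves the lemma. ∎

### S.2.2 A nearly least favourable process

Given $V<1/\mathcal I$, choose $V'>V$ and $\mathcal J>\mathcal I$ with $V'\mathcal J<1$. For large $m$, the proof of Proposition 1 provides regular densities $q_k$ on $\mathbb R^k$, $k\in\{m,m+1\}$, with $\bar q_k\in\mathcal F$ and $J_k(q_k)\le k\mathcal J$.

Partition $\mathbb Z$ by a stationary renewal process whose blocks have length $m$ or $m+1$ with equal probability. Fill the blocks independently, using the corresponding $q_k$. The resulting process is stationary. Its marginal is a mixture of the two $\bar q_k$, so it lies in $\mathcal F$.

The current block length and the position within the block form a finite, irreducible, aperiodic Markov chain. Given this chain, distinct blocks are independent. The process is therefore geometrically strongly mixing.

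We reveal the partition to the estimator and condition on it. All bounds below are uniform over partitions. The errors then have a density $Q$ that is a product over blocks, and its score $S=-\nabla\log Q$ is local. The block scores are independent, bounded and centred. Allowing for the two incomplete blocks,
$$E\,S^TKS=E\operatorname{tr}(K\nabla S)\le n\mathcal J+O(1). \tag{S.7}$$
Both random variables in (S.7) have variance at most $C(n+\|K\|_F^2)=o(n^2)$.

### S.2.3 Proof of Theorem 1

**Part (a).** Put $\sigma^2=(B+\eta n)/A^2$. On the event (5),
$$BA^{-2}+c/n\le\sigma^2\le V/n.$$
Also $\hat\Sigma=Z^TZ/n=I+o_P(1)$ in operator norm. By Lemma S.4, the support of (6) w.h.p. contains the ball of radius $\varrho/2$ around $\beta_0$ and lies in the ball of radius $2\varrho$. By (S.6), $\hat B=(1+o_P(1))A^2\sigma^2$.

Change variables to $v=(\beta-\beta_0-\xi)/\sigma$. Since $|\xi|^2=pBA^{-2}(1+o_P(1))$, (S.5) gives
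$$U(\beta)^T\hat\Sigma^{-1}U(\beta)/\hat B=|v|^2+o_P(1)(|v|^2+p), \tag{S.8}$$
uniformly on the support. As $\sqrt{p/n}=o(\varrho)$, the support contains $\{|v|\le2\sqrt p\}$ w.h.p.

Comparing the mode with $v=0$ shows that $|\hat v|^2=o_P(p)$. Hence, w.h.p.,
$$|\hat\beta-\beta_0|^2=pBA^{-2}+o_P(p/n)\le p\sigma^2-cp/(2n)\le Vp/n.$$

Fix $a>0$. By (S.8) and chi-squared tail bounds, the unnormalized posterior mass of $\{\,||v|^2/p-1|>a\}$ is at most $(2\pi)^{p/2}e^{-c_ap+o_P(p)}$, with $c_a>0$. The total mass is at least $(2\pi)^{p/2}e^{-o_P(p)}$. So a credible ball of any fixed level has squared radius $p\sigma^2(1+o_P(1))$. With the preceding display, this proves both claims about the ball.

**Part (b).** We use a truncated form of the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Take the process of Section S.2.2, and draw $\beta_0$ from $N(0,I_p)$. The gradient in $\beta_0$ of the joint log density is
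$$W=X^TS(\epsilon)-\beta_0.$$
Given $\epsilon$, $|X^TS|^2$ is $S^TKS$ times a $\chi^2_p$ variable. By (S.7) and the variance bound,
$$E\big(|W|/\sqrt{np}-\sqrt{\mathcal J}\big)_+\to0.$$

Let $h:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,Vp/n]$ and zero beyond $V'p/n$, with $|xh'(x)|\le C$. Put $\Delta=\tilde\beta-\beta_0$, and evaluate $h$ and $h'$ at $|\Delta|^2$. Integrating by parts in $\beta_0$, with the data fixed, gives
$$p\,Eh+2E[|\Delta|^2h']=E[h\,\Delta^TW]\le\sqrt{V'p/n}\;E[h|W|]\le p\sqrt{V'\mathcal J}\,Eh+o(p).$$
Since $V'\mathcal J<1$ and $p\to\infty$, we get $Eh\to0$ uniformly over estimators. The prior average of $P(|\Delta|^2\le Vp/n)$ is at most $Eh$. ∎

### S.2.4 Proof of Proposition 3

Let $\hat f$ be the Bartlett estimator formed from the first $\lceil n^{1/4}\rceil$ sample autocorrelations of the first column of $X$. Since $\sum r(h)^2<\infty$, its uniform distance from the corresponding Fejér mean is $O_P(n^{-1/4})$. Hence $\|\hat f-f\|_\infty=o_P(1)$.

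Fix a sequence $f^{(k)}$ that is uniformly dense among the spectra with $\delta=0$, and fix a small $a>0$. Let $\hat k$ be the first $k$ with $\|\hat f/f^{(k)}-1\|_\infty\le a$. Construct $\phi$ for the spectrum $f^{(\hat k)}$, with target $(1+a)/\mathcal I(f^{(\hat k)})$.

With high probability, $\hat k$ lies in a fixed finite set of indices satisfying $\|f/f^{(k)}-1\|_\infty\le2a$. We may therefore treat $k$ as fixed. Then
$$K^{-1}\preceq(1-2a)^{-1}T_n(f^{(k)})^{-1},\qquad \mathcal I(f)\le(1+2a)\,\mathcal I(f^{(k)}).$$
For a given $\phi$, the quantity $A$ does not involve $K$. So (5) holds for the true $K$ with $V=(1+a)(1+2a)/\{(1-2a)\mathcal I(f)\}$. This is below $c_0/\mathcal I(f)$ for small $a$.

In $U$, $\hat\Sigma$ and $\hat B$, replace $K$ by $\hat K=T_n(f^{(\hat l)})$, where $\hat l\le p$ minimizes $\|\hat f-f^{(l)}\|_\infty$. Then $\|\hat K^{-1}-K^{-1}\|=o_P(1)$. So $\hat\Sigma$ and $\hat B$ change by factors $1+o_P(1)$, and $U(\beta_0+u)-U(\beta_0)$ changes by $o_P(n)|u|$.

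For each fixed $l$, the change in $U(\beta_0)$ is conditionally $N(0,\sigma_l^2I_p)$, with $\sigma_l\le C\sqrt n\,\|T_n(f^{(l)})^{-1}-K^{-1}\|$. Its norm exceeds $2\sigma_l\sqrt p$ with probability at most $e^{-p/2}$. By a union bound over $l\le p$, the change at $\hat l$ is $o_P(\sqrt{np})$. Thus (S.8) still holds, and so does the bound for the mode. ∎

### S.2.5 Proof of Theorem 2

**Part (a).** By Lemma S.4, $\beta_0$ is w.h.p. feasible in the definition of $\check\beta$. Then (S.5) gives
$$(1-o_P(1))\,|\check\beta-\beta_0|\le2|\xi|_{(2s)}=O_P(\sqrt{d/n}).$$
Using (S.5) again, together with (S.6),
$$z=\beta_0+\xi+R,\qquad |R|_{(2s)}=o_P(\sqrt s\,t_0).$$
Given $\epsilon$ in the event (5), the $\xi_j$ are centred normal with variance at most $\tau^2$. For fixed $c>0$, let $\mathcal R_c=\{j:|R_j|>ct_0\}$. The bound on $R$ implies $|\mathcal R_c|=o_P(s)$ and $\sum_{j\in\mathcal R_c}R_j^2=o_P(st_0^2)$.

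*Estimation.* On $\mathcal S_0$ the error has norm at most
$$\sqrt s\,t_1+|\xi_{\mathcal S_0}|+|R|_{(2s)}=\sqrt s\,t_1(1+o_P(1)).$$
Off $\mathcal S_0$,
$$|\hat\beta_j|\le(|\xi_j|-t_0)_++(|R_j|-t_1+t_0)_+.$$
The squares of the first terms have total conditional mean at most $p\tau^2e^{-L_n}=s\tau^2=o(st_0^2)$. The squares of the second terms sum to $o_P(st_0^2)$. Thus $|\hat\beta-\beta_0|^2\le st_1^2(1+o_P(1))$, which suffices because $V_1<V$.

*Selection.* The posterior inclusion odds of coordinate $j$ are
$$O_j=\exp\{c_n(z_j^2-t_1^2)/(2\tau^2)\},\qquad c_n=(1+\tau^2)^{-1}.$$
Choose $c\in(0,1)$ so small that $V_1/V_0-3c>1$ and $\sqrt V-2c\sqrt{V_0}>\sqrt{V_1}$.

All but $o_P(s)$ indices in $\mathcal S_0$ satisfy $|\xi_j|,|R_j|\le ct_0$. For these indices, $O_j\to\infty$ uniformly.

The number of indices with $|\xi_j|>t_0$ has conditional mean $O(s/\sqrt{L_n})$. Discard these and the indices in $\mathcal R_c$. For the remaining $j\notin\mathcal S_0$, we have $z_j^2\le\xi_j^2+3ct_0^2$. Also,
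$$E\big[e^{\xi_j^2/(2\tau^2)};\,|\xi_j|\le t_0\ \big|\ \epsilon\big]\le C\sqrt{L_n},$$
as one sees by treating variances below and above $\tau^2/2$ separately. The sum of their odds therefore has conditional mean at most
$$Cp\sqrt{L_n}\,\exp\{-c_n(V_1/V_0-3c)L_n\}=o(s).$$
This proves that the posterior mean of $|\mathcal S\triangle\mathcal S_0|$ is $o_P(s)$. For bounded $s$, Markov's inequality gives the last claim.

**Part (b).** We use the change-of-measure argument familiar from strong converses in channel coding. Take the process of Section S.2.2. Form $s$ disjoint groups of $\nu=\lfloor p/s\rfloor$ coordinates. Independently in each group, give one uniformly chosen coordinate the value $\mu=(2V'\log\nu/n)^{1/2}$, and set all other coordinates to zero. For large $n$ this vector lies in $\Theta(V)$. Note that $\mu\to0$.

Fix a group and reveal the coefficients outside it. After subtracting their contribution, the response is $Y'=\mu X_j+\epsilon$, where $j$ is the active index and $X_j$ is its column. The likelihood ratio against the model $Y'=\epsilon$ is $\Lambda_j=Q(Y'-\mu X_j)/Q(Y')$. When $j$ is active,
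$$\log\Lambda_j=\mu S^TX_j+\tfrac12\mu^2X_j^T(\nabla S)X_j+O\Big(\mu^3\sum_t|X_{tj}|^3\Big),$$
with $S$ and $\nabla S$ evaluated at $\epsilon$.

The first term is $O_P(\mu\sqrt n)$ by (S.7), and the third is $O_P(\mu^3n)$. Both are $o_P(\log\nu)$. Given $\epsilon$, the quadratic form has mean $\operatorname{tr}(K\nabla S)$ and variance at most $C\|K\|_F^2=o(n^2)$. Hence
$$\log\Lambda_j\le(V'\mathcal J+o_P(1))\log\nu.$$

Fix $\theta\in(V'\mathcal J,1)$ and an integer $k$. For any data-dependent list $\mathcal K$ of at most $k$ indices in the group, changing measure to the model $Y'=\epsilon$ gives
$$P(j\in\mathcal K)\le P(\Lambda_j>\nu^\theta)+k\nu^{\theta-1}\to0. \tag{S.9}$$

Take $k=1$. The expected fraction of groups in which a selector makes no mistake then tends to zero, which proves the selection claim.

For estimation, choose $c\in(0,1)$ with $(1-c)^2V'>V$. Suppose the squared error within a group is below $(1-c)^2\mu^2$. Then the indices of that group with $|\tilde\beta_i|>c\mu$ include the active one, and number at most $1+c^{-2}$. By (S.9), this happens in only $o_P(s)$ groups. The total squared error is thus at least $(1-o_P(1))(1-c)^2s\mu^2$, which exceeds $2VsL_n/n$ w.h.p. ∎

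## S.3 Proofs of the Results in Section 4

### S.3.1 Proof of Theorem 3

**Part (a).** The upper bound is part of (2). For the lower bound, form (4) from a single window $m$ and any $w\in\mathcal W$. With $c=\sup(f_m/f)$, the proof of Proposition 2 gives $B\le cB^\circ$. For $q$ on $\mathbb R^n$ with $\bar q\in\mathcal F$, integration by parts and (S.4) yield
$$J_n(q)\ge E_q\Big[\frac{2S^T\phi}c-\frac B{c^2}\Big]\ge\frac{E_q[2A-B^\circ]}c\ge\frac nc\Big\{\frac{\lambda_m(w)}m+(1-\gamma)\int wg_0\Big\}+O(1).$$
Divide by $n$, let $n\to\infty$, and apply Proposition 1.

**Part (b).** Let $T=T_m(\sqrt f)$. Its diagonal entries equal $\varsigma$, and $T^2\preceq K_m$ by Bessel's inequality. For a bounded Lipschitz function $\psi$, applied coordinatewise, integration by parts gives
$$0\le\frac1mE_q|TS-\varsigma\psi(e)|^2\le\frac{J_m(q)}m-\varsigma^2\int(2\psi'-\psi^2)\,\bar q. \tag{S.10}$$
The supremum of the last integral over $\psi$ is $I(\bar q)$. Hence $\mathcal I\ge\varsigma^2I_*$. Also $\mathcal I\le\mathcal I_1=I_*$.

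Now suppose $r(h)\ne0$ for some $h\ge1$. For $g\in\mathcal F$ with $I(g)<\infty$, put $a=\arctan-\int g\arctan$ and
$$q(e)=\{1+\theta a(e_1)a(e_{h+1})\}\prod_{t=1}^{h+1}g(e_t),\qquad|\theta|\le1/(2\pi^2).$$
This is a density, and all its marginals equal $g$. Let $b=\int a'g$, so that $b\ge(1-\gamma)\int g_0(x)(1+x^2)^{-1}dx>0$. Expanding the score gives
$$J_{h+1}(q)=(h+1)I(g)+2\theta r(h)b^2-4\theta r(h)b^2+O(\theta^2),$$
with a remainder that is uniform in $g$. A small fixed $\theta$ with the sign of $r(h)$ thus lowers the information by an amount bounded away from zero. Letting $I(g)\downarrow I_*$ shows that $\mathcal I_{h+1}<I_*$.

**Part (c), upper bound.** Take $q=(1-\gamma)N(0,T/\varsigma)+\gamma N(0,R^2I)$, which has $\bar q\in\mathcal F$. The formula $v^TT^{-1}v=\sup_u(2u^Tv-u^TTu)$, written in the frequency domain, shows that $T^{-1}\preceq T_m(f^{-1/2})$. By convexity,
$$J_m(q)/m\le(1-\gamma)\,\varsigma\,\langle f_mf^{-1/2}\rangle+\gamma R^{-2}.$$
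Since $f_m\to f$ in $L^1$ and $f^{-1/2}$ is bounded, letting $R,m\to\infty$ gives $\mathcal I\le(1-\gamma)\varsigma^2$.

**Part (c), strictness.** Let $\psi(x)=\max(-k,\min(x,k))$ be Huber's minimax score. It satisfies $\int(2\psi'-\psi^2)g\ge I_*$ for every density $g\in\mathcal F$ (Huber and Ronchetti, 2009, Chapter 4).

Suppose that $f\not\equiv1$ and $\mathcal I=\varsigma^2I_*$. Take regular $q_m$ with $\bar q_m\in\mathcal F$ and $J_m(q_m)/m\to\mathcal I$. Put $\Gamma=T^{-1}$ and $b(e)=\varsigma\Gamma\psi(e)$. Since $\|\Gamma\|\le C$, (S.10) gives
$$E|S-b|^2=o(m),\qquad E|S|^2=O(m).$$
The contradiction will come from the fact that $S$ is a gradient and $b$ is not.

Let $\omega=\omega(e_t,e_{t'})$ be bounded, with two bounded derivatives. Integration by parts gives
$$E[\omega(\partial_{t'}b_t-\partial_tb_{t'})]=E\big[b_t(\omega S_{t'}-\partial_{t'}\omega)-b_{t'}(\omega S_t-\partial_t\omega)\big].$$
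The right side vanishes when $b$ is replaced by $S$. By the Cauchy–Schwarz inequality, for each fixed $h\ge1$,
$$\sum_t|\Gamma_{t,t+h}|\,\big|E\big[\omega(e_t,e_{t+h})\{\psi'(e_{t+h})-\psi'(e_t)\}\big]\big|=o(m). \tag{S.11}$$

Let $c_j$ be the Fourier coefficients of $\sqrt f\in L^2$. The matrix $I-T_m(f^{-1/2})T$ collects the terms of the doubly infinite matrix product whose inner index lies outside $\{1,\dots,m\}$. Its squared Frobenius norm is therefore at most
$$(\min f)^{-1}\sum_j\min(|j|,m)\,c_j^2=o(m).$$
Hence $\|\Gamma-T_m(f^{-1/2})\|_F^2=o(m)$. Choose $h\ge1$ at which $f^{-1/2}$ has a nonzero Fourier coefficient. Then (S.11) holds with the weights $|\Gamma_{t,t+h}|$ removed.

Let $\pi_m$ be the average over $t\le m-h$ of the densities of $(e_t,e_{t+h})$. Its Fisher information is bounded in $m$, and so are its marginal densities, by (S.2). Let $\Omega\subset\mathbb R^2$ be the set where exactly one of $|x|,|y|$ is less than $k$. Take $\omega$ to be smooth cutoffs of $\{|x|<k<|y|\}$ and of $\{|y|<k<|x|\}$. The bounded marginals control the boundary layers, so $\pi_m(\Omega)\to0$.

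Consider the strip $(k,k+a)\times\mathbb R$, for small $a>0$. Since $\bar q_m\in\mathcal F$, its mass is at least $ca-o(1)$. The part with $|y|<k$ lies in $\Omega$. The remaining part lies in $\Omega$ after translation by $(-a,0)$. By the bound on the Fisher information, this translation changes $\sqrt{\pi_m}$ by at most $Ca$ in $L^2$. So the strip has mass at most $C^2a^2+o(1)$, a contradiction for small $a$. ∎

### S.3.2 Proof of Theorem 4

We have $f_m(0)\to f(0)\in(0,\infty]$. Choose $g\in\mathcal F$ and $m$ so that $a_m=\min\{f_m(0),f_{m+1}(0)\}$ exceeds $VI(g)$. Use a renewal partition as in Section S.2.2, with block lengths $m$ and $m+1$. Make the errors constant on each block, with independent values drawn from $g$. This process is stationary and geometrically strongly mixing, with marginal $g$.

Fix $\ell\in\mathcal L$. The estimator satisfies $X^T\psi(Y-X\hat\beta_\ell)=0$. By Lemmas S.3 and S.4 and the ergodic theorem,
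$$|\hat\beta_\ell-\beta_0|^2=(1+o_P(1))\,\frac{p\;\psi(\epsilon)^TK\psi(\epsilon)}{n^2(E_g\psi')^2}.$$

Put $b_n=(E_g\psi)^2\,\mathbf 1^TK\mathbf 1$, and note that $\mathbf 1^TK_m\mathbf 1=mf_m(0)$. Given the partition, the quadratic form has mean at least
$$b_n+na_m\operatorname{Var}_g(\psi)-O(1).$$
Its conditional variance is at most
$$C\{(E_g\psi)^2|K\mathbf 1|^2+\|K\|_F^2\}\le C\kappa(b_n+n)=o\big((b_n+n)^2\big).$$
The quadratic form is therefore at least $(1-o_P(1))\,na_m\operatorname{Var}_g(\psi)$.

Finally, integration by parts and the Cauchy–Schwarz inequality give $(E_g\psi')^2\le I(g)\operatorname{Var}_g(\psi)$. Hence
$$\frac np\,|\hat\beta_\ell-\beta_0|^2\ge(1-o_P(1))\,\frac{a_m}{I(g)},$$
and the right side exceeds $V$ w.h.p. ∎
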